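# An Output-Quasi-Polynomial Concept Search for Subsequence Patterns, and a Trichotomy for Logics of Pairs, Sums, Conjunctions and Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concepts of a dataset are the non-empty sets of examples that are exactly covered by some pattern. For subsequence patterns, existing complete searches can generate exponentially many patterns where there are only three concepts, and recognizing a concept is NP-hard. We show that the concepts can nevertheless be searched directly. Given $n$ words of length at most $m$ with $N$ concepts, we list a shortest pattern for every concept in time $\mathrm{poly}(n,N)\,m^{O(d)}$, where $d\le\log(N+1)$ is the VC dimension of the patterns on the dataset. The algorithm is a top-down search pruned by linear algebra. We then classify the logics composed from names and intervals by pairs, sums, conjunctions and three kinds of sequence motifs. In a first class, concepts can be listed with polynomial delay. In a second class, they can be listed in time quasi-polynomial in the input size and $N$, but not in polynomial time under the Exponential Time Hypothesis. In a third class, recognizing a concept is NP-hard with three examples. Sequences of itemsets with unconstrained gaps belong to the second class, and motifs with flexible bounded gaps to the third. The results concern all concepts, with no frequency threshold.

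**Keywords:** Domain-specific logics, formal concept analysis, sequential patterns, enumeration complexity, VC dimension, finite automata.

## 1. Introduction

Two patterns that cover the same examples give the same feature, and have the same support and accuracy on the data. The useful output of a pattern search is therefore one pattern for each *concept*, that is, for each set of examples that some pattern covers exactly. Ferré and King [13] made this the goal of their learning method for domain-specific logics. They considered a direct search among concepts to be out of reach, because finding a pattern for a given concept is the learning problem itself. Their dichotomic search reaches every concept in finite time, but its cost is not bounded in terms of the number of concepts. The enumeration of concepts in pattern languages that are not semilattices, such as sequential patterns, was raised again as an open problem by Belfodil, Kuznetsov and Kaytoue [5]. Section 2 defines the logics we consider, and Section 3 discusses earlier approaches and states our results.

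We show that a direct search exists for subsequence patterns. Deciding whether a *given* set is a concept is NP-hard, but finding *some* concept outside a list of $t$ sets takes time quasi-polynomial in $t$ and the input size. The reason is that every missing concept violates a polynomial equation of logarithmic degree that holds on the list, and such equations can be checked on all patterns at once. The resulting search is complete, never outputs a concept twice, and can start from the results of any heuristic. Section 4 develops it for any language in which the patterns covering each example are recognized by a deterministic automaton.

We then determine how far this extends when logics are composed by pairs, sums, conjunctions and sequences. The logics fall into three classes, which can be read from the way they are composed: polynomial delay; quasi-polynomial but, under the Exponential Time Hypothesis, not polynomial in the input size and the number of concepts; and NP-hard with three examples. Section 5 gives the algorithms, and Section 6 the lower bounds. Sections 7 and 8 discuss what remains open and conclude.

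## 2. Logics Built from Functors

### 2.1. Logics and Contexts

Concepts depend only on which descriptions a formula covers, so this is all we retain of a logic.

**Definition 2.1. (logic)**
A *logic* consists of *descriptions*, *formulas*, and a relation $u\sqsubseteq f$, read "the formula $f$ covers the description $u$". We write $f\preceq g$ when $g$ covers every description covered by $f$. Two formulas are *equivalent* when $f\preceq g$ and $g\preceq f$.

**Definition 2.2. (context and concept)**
A *context* $K$ gives a description $\delta(o)$ to each object $o$ of $\mathcal O=\{1,\dots,n\}$. The *extent* of a formula is $ext(f)=\{o\mid\delta(o)\sqsubseteq f\}$. A *concept* is a non-empty extent, and a formula with this extent is a *representant* of it.

We assume $n\ge2$. We denote by $\|K\|\ge n$ the size of $K$ in bits, and by $N$ its number of concepts. Logarithms are in base 2.

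A family $F$ of subsets of $\mathcal O$ *shatters* a set $S$ if every subset of $S$ equals $X\cap S$ for some $X\in F$. The *VC dimension* of $F$ is the largest size of a shattered set. It is at most $\log|F|$.

### 2.2. Logic Functors

Following [13, 14], a logic is given by a finite expression tree. There are two kinds of leaves.

- `Attr`: a description is a name from an infinite set, which we identify with $\mathbb N$. A formula is a name, which covers only itself, or `any`, which covers everything.
- `Interv`: a description is a natural number. A formula is an interval, possibly unbounded, and covers its members.

The inner nodes are the following functors.

- `Pair(L1,L2)`: descriptions and formulas are pairs, and covering is componentwise.
- `Sum(L1,L2)`: the disjoint union of the two logics, with an additional formula `any`.
- `Conj(E)`: descriptions and formulas are finite sets of those of `E`. A formula covers a description if each of its members, called *conjuncts*, covers some member of the description.
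- `Sub(E)`, `Block(E)` and `Seq(E)`, the *sequence functors*: a description is a finite sequence of descriptions of `E`, and a formula is a motif.

A *motif* is a sequence $f_1,\dots,f_r$ of $r\ge0$ formulas of `E`, with a gap $x(a_j,b_j)$ between $f_j$ and $f_{j+1}$. It covers $u_1\dots u_\ell$ if it has an *occurrence*, that is, positions $p_1<\dots<p_r$ with $u_{p_j}\sqsubseteq f_j$ and $a_j\le p_{j+1}-p_j-1\le b_j$. The three functors differ in the gaps they allow.

- `Sub` allows only $x(0,\infty)$.
- `Block` allows $x(0,0)$ and $x(0,\infty)$.
- `Seq` allows a fixed set of gaps that includes a *flexible* gap $x(a,b)$, with $a<b<\infty$. The motifs of [13] are of this kind.

Every such logic has a *top* formula covering all descriptions, so `Block` can also express the gaps $x(a,a)$ and $x(a,\infty)$. Covering can be tested in polynomial time, by dynamic programming in the case of motifs. The logic is always fixed, and hidden constants may depend on it.

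For instance, `Conj(Attr)` represents itemsets, `Conj(Conj(Attr))` represents bags of itemsets, and `Sub(Conj(Attr))` represents the sequential patterns of Agrawal and Srikant [1], with wildcards.

## 3. Searching among Concepts

### 3.1. Discussion on Existing Searches

When every set of descriptions has a unique least general generalization (*lgg*), the concepts are the non-empty closed sets of a closure operator, and the algorithms of Formal Concept Analysis apply [15, 16]. Sequences lack this property. It can be restored by taking conjunctions of motifs [5, 9], but this changes the language and its concepts.

Another approach is to list the closed patterns [27], which are the most specific representants. The two words $a_1b_1\dots a_rb_r$ and $b_1a_1\dots b_ra_r$ show the difficulty. They have three concepts but $2^r$ maximal common subsequences, all closed and all with the same extent. The dichotomic search [13], with a complete operator, also generates all of them before it terminates. For many words, maximal common subsequences cannot even be listed in time polynomial in the input size and their own number, unless P = NP [10]. Related hardness results hold for trees [20].

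One can also test candidate sets of objects one at a time. However, finding a subsequence pattern consistent with positive and negative examples is NP-hard [2]. Exact methods use branch and bound [18] or the product of the subsequence automata [4]. Their known bounds are exponential in the length or in the number of the words.

The closest work outside pattern mining concerns Venn diagrams. Boufkhad et al. [8] list the regions of a Venn diagram in time polynomial in their number, provided that arbitrary intersections of the sets can be represented and counted efficiently. This assumption is not available for automata, whose products grow exponentially. Goaoc et al. [17] construct inclusion–exclusion formulas of quasi-polynomial size when the regions are already known. We know of no earlier algorithm that lists the concepts of subsequence patterns in time quasi-polynomial in $\|K\|+N$.

### 3.2. Concept Operators

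The dichotomic operator of [13] returns new formulas. We ask for a new concept.

**Definition 3.1. (concept operator)**
A *concept operator* receives a context and a family $F$ of $t$ subsets of $\mathcal O$ that includes $\emptyset$ and $\mathcal O$. It returns a formula whose extent is not in $F$, or reports that there is none.

Starting from the top formula, $N$ calls list every concept exactly once. Between two calls, $F$ can be enlarged with concepts found by other means.

Our first result is about plain words, where a pattern is a word and covers the words that contain it as a subsequence.

**Theorem 3.1. (subsequence patterns)**
Let the objects be $n$ words of length at most $m$, with $m\ge2$. Let $d$ be the VC dimension of the family of all extents, including $\emptyset$, so that $1\le d\le\log(N+1)$. A shortest representant of every concept can be listed in total time $\mathrm{poly}(n,N)\,m^{O(d)}$. For $2\le t\le N$, the first $t$ are listed in time $\mathrm{poly}(n,t)\,m^{O(\log t)}$.

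### 3.3. Three Classes of Logics

**Definition 3.2. (classes)**
A logic of Section 2.2 is of

- *class I* if it has no sequence functor, and no `Conj` below another `Conj`;
- *class III* if it has a `Seq`, or if it has a `Sub` or `Block` strictly below a `Conj`, `Sub` or `Block`;
- *class II* otherwise.

We use the Exponential Time Hypothesis (ETH) through its consequence that 3-SAT with $\mu$ clauses cannot be solved in time $2^{o(\mu)}$ [19].

**Theorem 3.2. (trichotomy)**
Let $L$ be a logic of Section 2.2.

1. If $L$ is of class I, one representant per concept can be listed with polynomial delay.
2. If $L$ is of class II, it has a concept operator running in time $\|K\|^{O(\log t\cdot\log n)}$. The time is $\|K\|^{O(\log t)}$ if $L$ has no `Block` and no `Conj` below a `Sub`. All concepts are listed within the same bounds with $t=N+1$. Under ETH, they cannot be listed in time $(\|K\|+N)^{o(\log(\|K\|+N))}$.
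3. If $L$ is of class III, it is NP-hard to decide whether $\{1,2\}$ is a concept of a context with three objects.

In class III, no listing algorithm therefore runs in time $\|K\|^{g(N)}$, for any function $g$, unless P = NP. All our algorithms are deterministic.

## 4. A Generic Search Algorithm

In this section, formulas are words over a finite ordered alphabet $\Sigma$. Each object $o$ has a complete deterministic automaton $A_o$ with at most $m$ states, and $ext(w)$ is the set of objects whose automaton accepts $w$. We are given any non-empty family $F$ of $t$ subsets of $\mathcal O$, of VC dimension $d$. We look for a word whose extent is outside $F$.

It is not enough to examine a few objects at a time. Suppose that $F$ consists of the sets of size $n-1$ and that the missing extent is $\mathcal O$. On any $n-1$ objects, $\mathcal O$ looks like a member of $F$. It is nevertheless detected by the parity of its size, which is a sum of terms that each involve one object. We show that a test of this kind always exists.

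### 4.1. Signatures of Extents

All linear algebra is over the field with two elements. For $S,X\subseteq\mathcal O$, let $\chi_S(X)$ be 1 if $S\subseteq X$ and 0 otherwise. Note that $\chi_S\chi_T=\chi_{S\cup T}$.

The first lemma is a known algebraic form of the Sauer–Shelah lemma [3]. We prove it because the algorithm needs the construction.

**Lemma 4.1. (basis)**
In time polynomial in $n$ and $t$, one can compute a family $B$ of $t$ sets shattered by $F$ such that $\emptyset\in B$ and the functions $\chi_S$, $S\in B$, form a basis of the functions on $F$.

**Proof:**
We construct $B(F)$ by induction on $n$. The empty family has an empty basis, and for $n=0$ we take $B(\{\emptyset\})=\{\emptyset\}$. Otherwise, let
$$F_1=\{X\setminus\{n\}\mid X\in F\},\qquad F_2=\{X\in F\mid n\notin X,\ X\cup\{n\}\in F\}.$$
Then $|F|=|F_1|+|F_2|$. Put $B(F)=B(F_1)\cup\{S\cup\{n\}\mid S\in B(F_2)\}$. This family has $|F|$ members and contains $\emptyset$, and $F$ shatters each of its members.

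To prove independence, suppose that $\alpha+\chi_{\{n\}}\beta$ vanishes on $F$, where $\alpha$ and $\beta$ are linear combinations over $B(F_1)$ and $B(F_2)$. For $X\in F_2$, evaluating at $X$ and at $X\cup\{n\}$ gives $\beta(X)=0$. By induction, all coefficients of $\beta$ are zero. Then $\alpha$ vanishes on $F_1$, so its coefficients are zero too.

At each depth of the recursion the families have total size $t$, which gives the time bound. □

**Definition 4.1. (signature)**
Let $B^+=B\cup\{S\cup\{o\}\mid S\in B,\ o\in\mathcal O\}$. The *signature* of a set $X\subseteq\mathcal O$ is the vector $\sigma(X)=(\chi_S(X))_{S\in B^+}$.

The family $B^+$ has at most $(n+1)t$ members, each of size at most $d+1$. The next lemma adapts the usual description of the ideal of a finite point set by the border of a monomial basis (see [22]).

**Lemma 4.2. (new sets are independent)**
If $X\notin F$, then $\sigma(X)$ is not a linear combination of the vectors $\sigma(Y)$, $Y\in F$.

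**Proof:**
Suppose that it is. Then every linear combination of the functions $\chi_S$, $S\in B^+$, that vanishes on $F$ also vanishes at $X$.

Let $U$ be the space of functions on $F\cup\{X\}$ spanned by the $\chi_S$, $S\in B$. Take $S\in B$ and $o\in\mathcal O$. By Lemma 4.1, $\chi_{S\cup\{o\}}$ agrees on $F$ with a linear combination over $B$. Their difference vanishes on $F$, and hence at $X$. So $\chi_{\{o\}}\chi_S\in U$.

Thus $U$ contains $\chi_\emptyset=1$ and is stable under multiplication by each $\chi_{\{o\}}$. For every $Y\in F\cup\{X\}$, it therefore contains
$$\prod_{o\in Y}\chi_{\{o\}}\prod_{o\notin Y}(1+\chi_{\{o\}}),$$
which is 1 at $Y$ and 0 elsewhere. So $U$ has dimension $t+1$, although it is spanned by $t$ functions. This is a contradiction. □

### 4.2. Algorithm and Complexity

We follow the product of the automata in each set of $B^+$, and never form a larger product.

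**Definition 4.2. (state vector)**
The *state vector* $v(w)$ of a word has a coordinate for each $S\in B^+$ and each tuple $(q_o)_{o\in S}$, where $q_o$ is a state of $A_o$. This coordinate is 1 if $w$ leads $A_o$ to $q_o$ for all $o\in S$, and 0 otherwise.

Its dimension $D$ is at most $(n+1)\,t\,m^{d+1}$. Because the automata are deterministic, there are matrices $M_a$, for $a\in\Sigma$, and $C$ such that
$$v(wa)=M_a\,v(w),\qquad \sigma(ext(w))=C\,v(w).\tag{1}$$
The matrix $M_a$ sends each tuple to its successor on $a$. For each $S$, the matrix $C$ adds up the coordinates of the tuples whose states are all accepting.

The algorithm is a breadth-first search that extends a word only if its state vector is independent of those already kept. This pruning comes from the equivalence test for weighted automata [24, 26]. Linear methods are used in a similar spirit for automata of bounded ambiguity [25].

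```
01. compute B⁺ from F;
02. W ← ∅;  Q ← a queue holding the empty word;
03. while Q is not empty do
04.     remove the first word w of Q;
05.     if ext(w) ∉ F then return w;
06.     if v(w) is not in the span of {v(w') | w' ∈ W} then
07.         W ← W ∪ {w};
08.         append wa to Q for each a ∈ Σ, in order;
09. return "none".
```

We order words by length, and lexicographically for equal lengths. The algorithm examines words in increasing order.

**Theorem 4.1.** The algorithm returns the least word whose extent is not in $F$, or "none" if there is no such word. It runs in time polynomial in $n$, $t$, $|\Sigma|$ and $m^{d+1}$.

**Proof:**
The vectors of the words in $W$ are independent, so $|W|\le D$. As $W$ is closed under prefixes, at most $1+|\Sigma|D$ words are examined, each of length at most $D$. Each requires a run of the automata and a Gaussian elimination. This proves the time bound. If all extents are in $F$, the answer is clearly "none".

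Call a word $w$ *essential* if $v(w)$ is not a linear combination of the vectors $v(w')$ with $w'<w$. If $w$ is not essential, then by (1) the vector $v(wa)$ is a combination of vectors $v(w'a)$ with $w'a<wa$. Hence all prefixes of an essential word are essential. Moreover, an essential word passes the test of line 06 whenever it reaches it, because $W$ then holds only smaller words.

Let $w^*$ be the least word whose extent is not in $F$. If $w^*$ were not essential, applying $C$ would express $\sigma(ext(w^*))$ as a combination of signatures of members of $F$. This contradicts Lemma 4.2. So $w^*$ and its prefixes are essential. No word smaller than $w^*$ can be returned. Therefore each proper prefix of $w^*$ is in turn examined and extended, and then $w^*$ is examined and returned. □

**Corollary 4.1.** Suppose that the Venn diagram of the languages of $n$ deterministic automata, with at most $m$ states each, has $R$ non-empty regions. A shortest word of each region can be listed in time $\mathrm{poly}(n,R,|\Sigma|)\,m^{O(1+\log R)}$.

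**Proof:**
Start with the extent of the empty word and apply Theorem 4.1 $R$ times, adding each new extent to $F$. The VC dimension of $F$ never exceeds $\log R$. □

In particular, the same time suffices to decide whether the languages intersect, a problem that is PSPACE-complete in general [21].

### 4.3. Subsequence Patterns and Supervised Learning

**Proof of Theorem 3.1:**
Let $\Sigma$ consist of the at most $nm$ letters that occur in the data. The subsequence automaton [4] of a word of length $\ell$ has accepting states $0,\dots,\ell$, with 0 initial, and a rejecting sink. From state $p$, a letter leads to its first position after $p$, or to the sink if there is none. It has at most $m+2$ states.

Start with $F=\{\emptyset\}$ and iterate Theorem 4.1. Each returned word is the least representant of a new concept. At the $t$-th call, $F$ has $t$ members and VC dimension at most $\min(d,\log t)$. There are $N+1$ calls. □

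**Corollary 4.2.** In the setting of Theorem 3.1, a pattern maximizing any given polynomial-time function of the extent can be found in time $(nm)^{O(d)}$.

**Proof:**
By Lemma 4.1 there are at most $(n+1)^d$ extents. List them and take the best. □

This covers consistency with a target concept, accuracy, and the other usual measures. The algorithm does not need to know $d$.

## 5. Concept Operators in Logics

We now prove the upper bounds of Theorem 3.2, for increasingly complex logics.

### 5.1. Logics without Sequences

This case is standard, and uses the product construction of *lggs* [23].

**Lemma 5.1. (least general generalization)**
Let $L$ have no sequence functor. Given a set $U$ of $j\ge1$ descriptions of size at most $s$, with $s\ge2$, one can compute in time $s^{O(j)}$ a formula $lgg(U)$ that covers $U$ and satisfies $lgg(U)\preceq f$ for every $f$ covering $U$.

If $L$ also has no `Conj`, there is a constant $c$ such that $lgg(U)$ is always equivalent to $lgg(U')$ for some $U'\subseteq U$ of size at most $c$.

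**Proof:**
For `Attr`, take the common name if there is one, and `any` otherwise. For `Interv`, take the smallest interval containing $U$. For `Pair`, work componentwise. For `Sum`, work in the summand that contains $U$, or take `any` if there is none.

For `Conj` and $U=\{u_1,\dots,u_j\}$, take the conjuncts $lgg(\{e_1,\dots,e_j\})$ for all choices of $e_i\in u_i$. This formula covers $U$. If $f$ covers $U$, each conjunct of $f$ covers some such set $\{e_1,\dots,e_j\}$, so it is at least as general as one of our conjuncts. Hence $lgg(U)\preceq f$. There are at most $s^j$ recursive calls at a node, and the depth is constant.

For the last claim, $c=2$ works at the leaves. Take the sum of the constants for `Pair`, and their maximum for `Sum`. □

It follows that $lgg(U)\preceq lgg(U')$ whenever $U\subseteq U'$.

**Theorem 5.1.** A logic without sequence functors has a concept operator running in time $\|K\|^{O(\log t)}$. In class I, the concepts can be listed with polynomial delay.

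**Proof:**
Put $cl(\emptyset)=\emptyset$, and otherwise $cl(T)=ext(lgg(\delta(T)))$, which is the least extent containing $T$. Then $cl$ is a closure operator whose non-empty closed sets are the concepts.

Suppose that some concept is outside $F$, and choose a smallest $T$ with $cl(T)\notin F$. No $o\in T$ lies in $cl(T\setminus\{o\})$, since this closure would then be $cl(T)$. So $cl(T')\cap T=T'$ for all $T'\subseteq T$. The proper subsets of $T$ thus have distinct closures, all in $F$, and $|T|\le\log(t+1)$. The operator tries all sets up to this size.

In class I, every `Conj(E)` has an argument without `Conj`. Given descriptions $u_1,\dots,u_j$ of `Conj(E)`, form the *lggs* of at most $c$ members of $u_1\cup\dots\cup u_j$, and keep those that cover a member of every $u_i$. Their conjunction covers every $u_i$, and it includes all the conjuncts used in Lemma 5.1, up to equivalence. It is therefore an *lgg*. So *lggs* and $cl$ are computable in polynomial time. Ganter's algorithm [16] lists the closed sets of a closure operator with $O(n)$ closure computations between outputs. □

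### 5.2. Sequences

Consider `Sub(E)` or `Block(E)`, where `E` has no sequence functor. Cutting a motif at its gaps $x(0,\infty)$ turns it into a word of *blocks*. A block must cover a *window*, that is, a run of consecutive elements of the same length. For `Sub`, blocks and windows have length one.

Theorem 4.1 cannot be applied directly, because exponentially many blocks may behave differently on the data. We show that a much smaller alphabet is enough to find a new concept.

The *lgg* of windows of equal length is taken position by position. Let $\Sigma_k$ be the set of *lggs* of at most $k$ windows of the context. It can be computed in time $\|K\|^{O(k)}$. The next proof combines the counting argument of Occam's razor [6] with repeated sampling in the manner of Clarkson [12].

**Lemma 5.2. (small alphabet)**
Let $F$ be as in Definition 3.1, and put $q=\lfloor\log t\rfloor+1$ and $k=q(\lfloor\log n\rfloor+1)$. If some motif has an extent outside $F$, then so does some word over $\Sigma_k$.

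**Proof:**
Let the motif $f$ have extent $X\notin F$. Then $X\ne\emptyset$. Fix an occurrence of $f$ in each object of $X$. For a non-empty $T\subseteq X$, form $f_T$ by replacing each block of $f$ with the *lgg* of the windows that it occupies in the objects of $T$. For $T\subseteq T'\subseteq X$, Lemma 5.1 gives
$$T\subseteq ext(f_T)\subseteq ext(f_{T'})\subseteq X.\tag{2}$$
When $|T|\le k$, the motif $f_T$ is a word over $\Sigma_k$. Suppose, for a contradiction, that all these motifs have their extents in $F$.

Start with $T_0=\emptyset$ and $Y_0=X$. While $Y_i\ne\emptyset$ and $i\le\lfloor\log n\rfloor$, draw $q$ objects of $Y_i$ uniformly and independently. A member of $F$ that contains at most half of $Y_i$ contains all of them with probability at most $2^{-q}$. Since $t2^{-q}<1$, there is a draw $Q$ such that every member of $F$ containing $Q$ contains more than half of $Y_i$. Put
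$$T_{i+1}=T_i\cup Q,\qquad Y_{i+1}=X\setminus ext(f_{T_{i+1}}).$$
As $|T_{i+1}|\le k$, the extent of $f_{T_{i+1}}$ is in $F$. By (2) it contains $Q$, and $Y_{i+1}\subseteq Y_i$. Hence $|Y_{i+1}|<|Y_i|/2$.

So $Y_i$ is empty for some $i$ with $1\le i\le\lfloor\log n\rfloor+1$. Then $X=ext(f_{T_i})\in F$, a contradiction. □

**Theorem 5.2.** If `E` has no sequence functor, then `Sub(E)` and `Block(E)` have concept operators running in time $\|K\|^{O(\log t\cdot\log n)}$. For `Sub(E)` with no `Conj` in `E`, the time is $\|K\|^{O(\log t)}$.

**Proof:**
For an object of length $\ell$, build an automaton over $\Sigma_k$ with accepting states $0,\dots,\ell$, initial state 0, and a rejecting sink. From state $p$, a block leads to the last position of the leftmost window that it covers and that starts after $p$. It leads to the sink if there is no such window. By induction on the word read, the state is the length of the shortest prefix covered by this word, or the sink if there is none. So the automaton accepts exactly the words that cover the object.

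Apply Theorem 4.1. By Lemma 5.2, the answer "none" is valid for all motifs. The time is polynomial in $\|K\|^k$ and $\|K\|^{1+\log t}$.

For `Sub(E)` without `Conj`, the motif $f_X$ of the previous proof has extent $X$ by (2). By Lemma 5.1 it is equivalent to a word over $\Sigma_c$. So the constant $c$ can replace $k$. □

The proof also applies to the patterns of [1] without wildcards, whose elements are non-empty itemsets. The *lgg* is then the intersection. The elements of $f_T$ contain those of $f$, so the empty set can be left out of $\Sigma_k$.

### 5.3. Pairs and Sums

A logic of class II is built by `Pair` and `Sum` from the logics of Theorems 5.1 and 5.2. The next lemma therefore completes the upper bounds of Theorem 3.2.

**Lemma 5.3.** Each of the bounds $\|K\|^{O(\log t)}$ and $\|K\|^{O(\log t\cdot\log n)}$ on concept operators is preserved by `Pair` and `Sum`.

**Proof:**
At most $t$ calls to a concept operator, on families of size at most $t$, list $\min(t,N)$ concepts. Conversely, such a list answers a call with $|F|=t$, because $F$ has only $t-1$ non-empty members. Since $t\le\|K\|^{\log t}$, it is enough to produce these lists.

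For `Pair`, list up to $t$ concepts in each component. If one list reaches $t$ entries, pair its formulas with the top formula. Otherwise both lists are complete, and we try all pairs of their formulas.

For `Sum`, split the objects according to their summand. The concepts are $\mathcal O$ and the concepts of the two parts, so we list up to $t$ concepts in each part. A part with fewer than two objects is trivial. □

## 6. Lower Bounds

A formula *separates* a non-empty set $P$ of descriptions from a set $Z$ if it covers all of $P$ and none of $Z$. In a context made of $P$ and one more description $z$, the objects of $P$ form a concept exactly when $P$ is separable from $\{z\}$.

### 6.1. Embeddings and Letters

**Lemma 6.1. (embedding)**
Let $L'$ be a subexpression of $L$. There is a polynomial-time map $\iota$ from the descriptions of $L'$ to those of $L$ with the following properties, where $[g]=\{u\mid\iota(u)\sqsubseteq g\}$.

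1. The set covered by any formula of $L'$ equals $[g]$ for some formula $g$ of $L$.
2. Every non-empty set $[g]$ is a finite intersection of sets covered by formulas of $L'$. One such set suffices if all functors above $L'$ are `Pair` or `Sum`.

**Proof:**
It is enough to treat one functor and to compose the maps. For `Pair`, put a fixed description in the other component. For `Sum`, use the injection. For a sequence functor, use the sequence of length one. In these cases $[g]$ is empty, is everything, or is the set covered by one formula of the argument. For `Conj`, put $\iota(u)=\{u\}$, so that $[g]$ is the intersection of the sets covered by the conjuncts. In every case, a formula of the argument is wrapped in the same way to obtain property 1, using the top formula in the other component of a pair. □

Consequently, $\iota$ preserves separability and non-separability when $|Z|=1$. It does so for every $Z$ when only `Pair` and `Sum` lie above $L'$. A reduction with one negative object can therefore be carried out in any subexpression.

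Applying the lemma to a leaf of a logic `E` gives descriptions $\iota(0),\iota(1),\dots$ of `E`. We call them *letters* and write them $0,1,\dots$. The letters covered by any formula form an interval. Each letter has an *exact* formula, which covers that letter and no other. A formula that covers a letter $i>0$ and is not exact covers $i-1$ or $i+1$.

### 6.2. Logics of Class II

Let $G$ be a graph whose vertices are partitioned into independent sets $V_1,\dots,V_k$, with $k\ge2$. We ask whether $G$ has a clique of size $k$, and we may assume that any two parts are joined by some edge. The sequence construction below follows the idea of the parameterized reductions for longest common subsequences [7].

**Theorem 6.1.** Let $L$ be of class II. From $G$, one can compute in polynomial time a context with at most $2k+3$ objects in which the objects other than the last form a concept if and only if $G$ has a $k$-clique. The same holds for subsequence patterns on plain words.

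**Proof:**
The logic has a `Sub`, a `Block`, or two nested `Conj` with only `Pair` and `Sum` between them.

*Nested conjunctions.* Let `Conj(E)` be the inner conjunction, and let $\iota$ embed it in the argument of the outer one. Number the vertices $2,4,\dots,2h$, and let $J=\{1,3,\dots,2h+1\}$. For a vertex $v$, let $u_v$ consist of $J$, $v$ and the neighbours of $v$. Let $z_i$ consist of $J$ and the vertices outside $V_i$. The objects are $\{\iota(u_v)\mid v\in V_i\}$ for $i=1,\dots,k$, followed by $\{\iota(z_1),\dots,\iota(z_k)\}$.

A separating conjunction has a conjunct that separates on its own. By Lemma 6.1, the instance is thus separable exactly when, for some $v_1\in V_1,\dots,v_k\in V_k$, a formula $f$ of `Conj(E)` covers every $u_{v_i}$ and no $z_i$.

The exact formulas for the vertices of a clique give such an $f$. Conversely, for each $i$, some conjunct of $f$ covers no member of $z_i$. Its interval of letters avoids $J$ and meets $u_{v_1}$, so it is a single vertex, which must be in $V_i$. This vertex lies in every $u_{v_j}$. It is therefore $v_i$, and it is adjacent to all other $v_j$.

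*Plain words.* Group the edges into $r=\binom k2$ *layers*, one for each pair of parts. Number them $2,4,\dots,2h$, layer after layer. Define the following words.

- $s$ lists all edges in increasing order.
- $s'$ lists the layers in increasing order, and the edges of each layer in decreasing order.
- For $v\in V_i$, $s_v$ is $s$ without the edges that meet $V_i\setminus\{v\}$.
- $p_i$ concatenates the words $s_v$, $v\in V_i$, in some order, and $p_i'$ concatenates them in the opposite order.
- $z$ consists of $r-1$ copies of the reverse of $s$.

The positive objects are $s$, $s'$ and all $p_i$ and $p_i'$. The last object is $z$.

The edges of a $k$-clique, in increasing order, form a subsequence of every positive word. They do not form a subsequence of $z$, because each reversed copy of $s$ supplies at most one of these $r$ letters.

Conversely, let $w$ be a common subsequence of the positive words. By $s$ and $s'$, it has at most one edge in each layer. By $p_i$ and $p_i'$, its edges that meet $V_i$ all do so at the same vertex. If $w$ has length $r$, it is therefore the edge set of a $k$-clique. If it is shorter, it is a subsequence of $z$.

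*The logics* `Sub(E)` *and* `Block(E)`. We read the words above as sequences of letters of `E`, and pad two of them so that general formulas and long blocks are of no use. Replace $s'$ by $s^*$, obtained by inserting $0^h$ after each letter. Obtain $\hat z$ from $z$ by inserting $(1\,3\,\cdots\,(2h+1))^h$ at both ends and between consecutive letters. Replace $z$ by $z^*$, obtained from $\hat z$ by changing each letter $e$ into its *cell* $0^h\,e\,0^h$.

A clique still gives a separating motif, made of exact formulas and gaps $x(0,\infty)$. Suppose now that there is no $k$-clique, and let $f$ cover all positive objects. Since $f$ covers $s$, it has at most $h$ elements, and each covers an edge. Its exact elements spell a word $w$ of edges that is a common subsequence of the unpadded positive words. So $w$ is a subsequence of $z$.

A window of $s^*$ of length at most $h$ has at most one non-zero letter. In each block of $f$, all elements except at most one therefore cover 0. Choose this exceptional element, or any element if there is none. If it is exact, the block occurs in the cell of its edge. Otherwise it covers an odd letter $e\le2h+1$, and the block occurs in the cell of $e$.

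We obtain one letter per block. Every exact element has been chosen, since it does not cover 0, so the even letters obtained spell $w$. There are at most $h$ odd ones. The whole word of letters is thus a subsequence of $\hat z$, and $f$ covers $z^*$. □

**Corollary 6.1.** Assume ETH. In a logic of class II, and for subsequence patterns on plain words, the concepts cannot be listed in time $(\|K\|+N)^{o(\log(\|K\|+N))}$. For plain words, they cannot be listed in time $g(d)\,(nm)^{o(d)}$ for any computable $g$.

**Proof:**
Split a 3-CNF formula with $\mu$ clauses into $k=\lceil\sqrt\mu\rceil$ groups of at most $k$ clauses. Let $V_i$ consist of the assignments to the variables of group $i$ that satisfy this group, so that $|V_i|\le2^{3k}$. Join compatible assignments of different groups. The formula is satisfiable exactly when there is a $k$-clique.

Theorem 6.1 gives a context with $\|K\|=2^{O(k)}$ and $N\le2^{2k+3}$. Listing its concepts within the first bound would decide satisfiability in time $2^{o(k^2)}=2^{o(\mu)}$.

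For the second bound, we have $d\le n=2k+3$. Under ETH, $k$-cliques cannot be detected in time $g(k)|G|^{o(k)}$ for any computable $g$ [11]. This carries over to partitioned graphs by taking $k$ copies of the vertex set. □

### 6.3. Logics of Class III

**Theorem 6.2.** In a logic of class III, it is NP-hard to decide whether two descriptions are separable from a third.

**Proof:**
Let $\varphi$ be a 3-CNF formula over $y_1,\dots,y_r$. Consider a sequence functor with argument `E`. For `Seq`, let $x(a,b)$ be an allowed flexible gap. For `Sub` and `Block`, let it be $x(0,\infty)$. Represent the $2r$ literals, and $r$ markers $\#_i$, by distinct positive even letters of `E`. With products denoting concatenation, put
$$s=\prod_{i=1}^r\#_i\,0^a\,y_i\,\bar y_i\,0^a,\qquad s'=\prod_{i=1}^r\#_i\,0^a\,\bar y_i\,y_i\,0^a.$$
For each clause, form the at most eight sequences obtained from $s$ by changing every literal $\lambda$ of the clause into the letter $\lambda-1$ or $\lambda+1$. Let $Z$ be the set of all these sequences.

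Suppose that $\varphi$ is satisfied by the literals $\lambda_1,\dots,\lambda_r$, with $\lambda_i\in\{y_i,\bar y_i\}$. Take the motif of exact formulas $\#_1,\lambda_1,\dots,\#_r,\lambda_r$, with all gaps equal to $x(a,b)$. It covers $s$ and $s'$, where the actual gaps have length $a$ or $a+1$. It covers no member of $Z$, since each lacks some $\lambda_i$.

Suppose that $\varphi$ is unsatisfiable, and let a motif $f$ cover $s$ and $s'$. It cannot have exact elements for both $y_i$ and $\bar y_i$, since these letters occur once each, and in opposite orders, in $s$ and $s'$. So some assignment makes true every literal that has an exact element in $f$. Take a clause that this assignment falsifies, and fix an occurrence of $f$ in $s$. For each literal $\lambda$ of the clause, the position of $\lambda$ is either unused or used by an element that is not exact. In the latter case the element covers $\lambda-1$ or $\lambda+1$. The same positions therefore give an occurrence of $f$ in some member of $Z$.

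Thus $\{s,s'\}$ is separable from $Z$ exactly when $\varphi$ is satisfiable. It remains to turn $Z$ into one description.

If the logic has a `Seq`, use that functor, and let $z$ concatenate the members of $Z$ with $0^{b+1}$ between them. Any motif covering a member of $Z$ covers $z$. The motif of a satisfying assignment cannot cross a separator, so it does not cover $z$.

Otherwise, use a `Sub` or `Block` that lies below a `Conj`, `Sub` or `Block`, and take the nearest such ancestor. Let $\iota$ be the embedding into the argument of this ancestor. It passes only through `Pair` and `Sum`. The positive descriptions are the one-element sets or sequences made of $\iota(s)$ and of $\iota(s')$. The negative description collects all members of $\iota(Z)$. A separating motif must have exactly one element, and a separating conjunction has a conjunct that separates on its own. So this instance is separable exactly when $\{\iota(s),\iota(s')\}$ is separable from $\iota(Z)$, that is, when $\varphi$ is satisfiable.

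In both cases, Lemma 6.1 carries the instance to the whole logic. □

This completes the proof of Theorem 3.2.

## 7. Discussion

Under ETH, the logarithmic exponent is optimal up to a constant factor for plain words, and for the logics of class II with no `Block` and no `Conj` below a `Sub`. For the other logics of class II, including sequences of itemsets, a factor $\log n$ separates the two exponents. It comes only from Lemma 5.2, and we do not know whether it can be removed.

Our bounds count all concepts, so they do not give a running time in terms of the frequent concepts alone. The lower bounds use unboundedly many names or numbers, and the classification does not cover negation, taxonomies or recursive functors. We have not implemented the algorithm. Its state vectors also take quasi-polynomial space, so it is most likely to be useful on data of small VC dimension.

## 8. Conclusion

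The search among concepts proposed by Ferré and King can be carried out exactly for subsequence patterns, in time quasi-polynomial in the input size and the number of concepts. This holds even though recognizing a single concept is NP-hard. For the logics of Section 2.2, the expression that defines a logic tells which of three complexities applies. In particular, motifs with rigid and unbounded gaps over elements without sequences admit such a search, whereas allowing one type of flexible bounded gap makes the problem NP-hard with three examples.
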